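# A Short Convergence Proof for MISSO by Raising the Monte Carlo Surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** MISSO minimizes a constrained, nonconvex and nonsmooth finite sum by refreshing one Monte Carlo surrogate per iteration. This note gives a short proof of its non-asymptotic convergence theorem. The assumptions are that the exact surrogates are tight majorants with a smooth error, and that sampled values and directional derivatives are uniformly accurate in expectation. The idea is to raise each sampled surrogate by a bound on its own sampling error. This restores majorization without changing the iterates, and the analysis reduces to telescoping sums. When the inverse square roots of the batch sizes are summable, the same argument gives almost sure convergence of the objective values and of the stationarity measure, with no martingale theorem. The bounds contain initialization terms, which examples show to be necessary.

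## 1 Introduction

Consider the problem

$$\min_{\theta\in\Theta}\ \mathcal L(\theta):=\frac1n\sum_{i=1}^n\mathcal L_i(\theta),\tag{1}$$

where $\Theta\subseteq\mathbb R^p$ is convex and each $\mathcal L_i$ is bounded below, but need not be convex or smooth. The MISO method of Mairal (2015) stores a majorant of each $\mathcal L_i$, refreshes one at random, and minimizes their average. The MISSO method of Karimi, Wai, Moulines and Li (2022) replaces these majorants by Monte Carlo estimates. Their main result, Theorem 1, bounds the gradient of the surrogate error and a stationarity measure at a random iteration.

The difficulty is that a sampled surrogate need not be a majorant, and the current iterate depends on the errors of all stored surrogates. The original proof separates fresh and stale errors in the descent inequality. It then conditions on the last visit to each index and sums over the distribution of these visit times. Almost sure convergence requires a further supermartingale argument.

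**Contributions.**

- Theorem 1 is proved from one pathwise descent inequality, (7), in which no stale error term appears. Visit times, their distribution and the resulting double sums are not needed.
- For batch sizes with $\sum_kM_{(k)}^{-1/2}<\infty$, the same inequality gives the almost sure theorem through convergence of a monotone sequence. The batch sizes need not be monotone.
- Three examples show why the statement must include the initial batch, treat the initial iterate separately, and control derivative errors in all feasible directions.

**Relation to the original statement.** The text available to me is the authors' discussion with their referees, which gives the conclusions and rates but not the full formulas. The detailed hypotheses, constants and proof attributed to them here are from memory. The statement as I recall it needs correction on the three points just listed, and Section 3 specifies each change. For a constant batch size, bound (3) is exactly the original one.

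**Prior work.** The descent argument for exact surrogates, and the passage from the error gradient to stationarity, are due to Mairal (2015). Karimi et al. (2019) derived a non-asymptotic rate in this way for incremental EM. Powell and Lyu (2024) treat exact surrogates under recurrent sampling, using strong convexity or regularization. Approximate surrogates appear in the online scheme of Mensch et al. (2017) and the batch scheme of Buser et al. (2026). I know of no other proof of the MISSO theorem.

Shifting a model to make its error one-sided is familiar from inexact oracles (Devolder et al., 2014). The recursion for the mean of a randomly refreshed table is standard for MISO and SAGA (Defazio et al., 2014), and random termination follows Ghadimi and Lan (2013). What this note adds is to attach a random shift to each stored surrogate, so that its error is paid for once, when it is drawn.

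Section 2 describes the method, Section 3 states the theorems, and Section 4 gives the examples. The proofs are in Appendix A and use no result from the cited papers.

**Notations.** Write $[n]=\{1,\dots,n\}$ and $f'(\theta,d)=\lim_{t\downarrow0}(f(\theta+td)-f(\theta))/t$. Throughout, the losses and surrogates have finite directional derivatives in feasible directions, the minimizers in the algorithm exist, and the minimizers and suprema below are measurable.

## 2 Incremental Minimization with Sampled Surrogates

Each loss $\mathcal L_i$ has a surrogate $\widehat{\mathcal L}_i(\cdot\,;\bar\theta)$ at every anchor $\bar\theta\in\Theta$.

**H1.** For all $i\in[n]$ and $\theta,\bar\theta\in\Theta$, $\widehat{\mathcal L}_i(\theta;\bar\theta)\ge\mathcal L_i(\theta)$, with equality at $\theta=\bar\theta$.

**H2.** There is $L>0$ with the following property. For any anchors $\bar\theta_1,\dots,\bar\theta_n\in\Theta$, the error $\widehat e=\frac1n\sum_i\widehat{\mathcal L}_i(\cdot\,;\bar\theta_i)-\mathcal L$ is defined near $\Theta$, is differentiable on $\Theta$, and satisfies $\|\nabla\widehat e\|^2\le2L\,\widehat e$ on $\Theta$.

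The surrogates are expectations, $\widehat{\mathcal L}_i(\theta;\bar\theta)=\int r_i(\theta;\bar\theta,z)\,p_i(\mathrm dz;\bar\theta)$. A batch $z_1,\dots,z_M$ gives the *sampled surrogate*

$$\theta\mapsto\frac1M\sum_{m=1}^M r_i(\theta;\bar\theta,z_m).\tag{2}$$

The batch may be i.i.d., or a Markov chain with stationary distribution $p_i(\cdot\,;\bar\theta)$. Given the past, its law is determined by $(i,\bar\theta,M)$. The estimate (2) may be biased.

**Algorithm 1 (MISSO).** The inputs are $\theta^{(0)}\in\Theta$ and positive integers $M_{(0)},M_{(1)},\dots$

1. For each $i$, let $\widetilde{\mathcal A}_i^0$ be a sampled surrogate with anchor $\theta^{(0)}$ and batch size $M_{(0)}$.
2. For $k=0,1,\dots$:
   - Draw $i_k$ uniformly from $[n]$, independently of the past.
   - Let $\widetilde{\mathcal A}_{i_k}^{k+1}$ be a new sampled surrogate with anchor $\theta^{(k)}$ and batch size $M_{(k)}$. Keep $\widetilde{\mathcal A}_i^{k+1}=\widetilde{\mathcal A}_i^k$ for $i\ne i_k$.
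   - Choose $\theta^{(k+1)}\in\arg\min_\Theta\widetilde{\mathcal L}^{(k+1)}$, where $\widetilde{\mathcal L}^{(k)}:=\frac1n\sum_i\widetilde{\mathcal A}_i^k$.

Let $\widehat{\mathcal A}_i^k$ be the exact surrogate with the same anchor as $\widetilde{\mathcal A}_i^k$, and put $\widehat e^{(k)}:=\frac1n\sum_i\widehat{\mathcal A}_i^k-\mathcal L$.

## 3 Convergence Analysis

The remaining assumption concerns the sampling error.

**H3.** There are finite constants $C_{\mathsf r},C_{\mathsf{gr}}$ such that, for every $(i,\bar\theta,M)$, the difference $N$ between (2) and $\widehat{\mathcal L}_i(\cdot\,;\bar\theta)$ satisfies

$$\mathbb E\sup_{\theta\in\Theta}|N(\theta)|\le\frac{C_{\mathsf r}}{\sqrt M},\qquad
\mathbb E\sup_{\substack{\theta,\vartheta\in\Theta\\ \vartheta\ne\theta}}\frac{|N'(\theta,\vartheta-\theta)|}{\|\vartheta-\theta\|}\le\frac{C_{\mathsf{gr}}}{\sqrt M}.$$

The original paper also takes the surrogates to be convex and $\Theta$ to be bounded. Neither property is used here beyond the existence conventions of Section 1.

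Stationarity is measured by

$$g(\theta):=\inf_{\vartheta\in\Theta\setminus\{\theta\}}\frac{\mathcal L'(\theta,\vartheta-\theta)}{\|\vartheta-\theta\|},\qquad g_-(\theta):=\max\{0,-g(\theta)\}.$$

Thus $g_-(\theta)=0$ exactly when $\theta$ is a stationary point of (1). For a horizon $T=K_{\max}\ge1$, set

$$m_k:=M_{(k)}^{-1/2},\qquad \overline M_T:=\sum_{k=0}^{T-1}m_k,\qquad \rho_T:=n\Big(m_0-\min_{0\le k<T}m_k\Big).$$

Note that $0\le\rho_T\le nm_0$, and that $\rho_T=0$ for a constant batch size.

**Theorem 1.** *Assume H1–H3. Let $K$ be uniform on $\{0,\dots,T-1\}$ and independent of the algorithm, and define*

$$\Delta_T:=2nL\,\mathbb E\big[\widetilde{\mathcal L}^{(0)}(\theta^{(0)})-\widetilde{\mathcal L}^{(T)}(\theta^{(T)})\big]+4LC_{\mathsf r}\overline M_T+2LC_{\mathsf r}\rho_T .$$

*Then*

$$\mathbb E\|\nabla\widehat e^{(K)}(\theta^{(K)})\|^2\le\frac{\Delta_T}{T},\tag{3}$$

$$\mathbb E\big[g_-(\theta^{(K)})\mathbf 1_{\{K\ge1\}}\big]\le\sqrt{\frac{\Delta_T}{T}}+\frac{C_{\mathsf{gr}}(\overline M_T+\rho_T)}{T}.\tag{4}$$

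*The indicator can be omitted if $\theta^{(0)}$ minimizes $\widetilde{\mathcal L}^{(0)}$ almost surely. Both bounds also hold with $\Delta_T$ replaced by*

$$2nL\big(\mathcal L(\theta^{(0)})-\inf\nolimits_\Theta\mathcal L\big)+4LC_{\mathsf r}(\overline M_T+nm_0).\tag{5}$$

For an arbitrary initial point, removing the indicator adds exactly $g_-(\theta^{(0)})/T$ to the left side of (4). Hence, if $\sum_km_k<\infty$ and $g_-(\theta^{(0)})<\infty$,

$$\mathbb E[g_-(\theta^{(K)})]=\mathcal O\big(\sqrt{1/K_{\max}}\big),$$

which is the rate announced for MISSO. Taking $C_{\mathsf r}=C_{\mathsf{gr}}=0$ gives the corresponding rate for MISO.

**Comparison with the original.** The statement as I recall it differs in three ways.

1. It omits $\rho_T$. This term is needed because the initial batches stay in memory for about $n$ iterations (Example 1).
2. It omits the indicator, although $\theta^{(0)}$ is not produced by a minimization (Example 2).
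3. It defines $C_{\mathsf{gr}}$ through a squared error in the single direction $\theta-\bar\theta$. Read literally, this definition does not give (4) (Example 3). H3 uses the first moment and all feasible directions. Bound (3) does not use this half of H3.

All other constants are unchanged.

**Theorem 2.** *Assume H1–H3 and $\sum_kM_{(k)}^{-1/2}<\infty$. Then, almost surely, $g_-(\theta^{(k)})\to0$ and $\mathcal L(\theta^{(k)})$ converges to a finite limit.*

## 4 Examples

These examples justify the form of Theorem 1 and play no part in its proof. In each of them $\widehat{\mathcal L}_i=\mathcal L_i$, so H1 holds and H2 holds for every $L>0$. Every batch is drawn from the Markov chain $z_1=1$, $z_2=z_3=\dots=0$, whose stationary distribution is the point mass at $0$.

**Example 1: the initial batch.** Take $\Theta=[-1,1]$, $\mathcal L_i(\theta)=\theta^2/2$ and $r_i=\theta^2/2-z\theta$. Then $N(\theta)=-\theta/M$, so H3 holds with $C_{\mathsf r}=C_{\mathsf{gr}}=1$. Also $g_-(\theta)=|\theta|$. Let $M_{(0)}=1$ and $M_{(k)}=M$ for $k\ge1$. Start at $\theta^{(0)}=1$, which minimizes $\widetilde{\mathcal L}^{(0)}$.

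The iterate $\theta^{(k)}$ is the average of the reciprocals of the stored batch sizes, and $\widetilde{\mathcal L}^{(k)}(\theta^{(k)})=-(\theta^{(k)})^2/2$. For $k\ge1$, $\mathbb E\theta^{(k)}\to(1-1/n)^{k-1}$ as $M\to\infty$. Letting $M\to\infty$ and then $T\to\infty$ gives

$$T\,\mathbb E g_-(\theta^{(K)})\to n+1,\qquad\overline M_T\to1,\qquad\rho_T\to n,\qquad \Delta_T-2LC_{\mathsf r}\rho_T\to L(4-n).$$

Without $\rho_T$, the right side of (3) would be negative for $n\ge5$ and suitable $M,T$.

Next let $L\downarrow0$ with $M,T$ fixed. Bound (4), without the indicator, becomes $T\,\mathbb Eg_-(\theta^{(K)})\le\overline M_T+\rho_T$. Both sides tend to $n+1$, so the coefficient of $\rho_T$ in the last term of (4) cannot be lowered.

**Example 2: the initial iterate.** Take $n=T=1$, $\Theta=[0,1]$, $r_1=\mathcal L_1=\theta$ and $\theta^{(0)}=1$. There is no sampling error, and the right side of (4) is $\sqrt{2L}$. Since $g_-(\theta^{(0)})=1$, the indicator cannot be dropped when $L<1/2$.

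**Example 3: the derivative error.** Take $n=1$, $L=1$, $\Theta=\{(x,y):0\le x\le1,\ 0\le y\le\varepsilon x\}$, $\mathcal L_1=y$ and $r_1=(1-2z\mathbf 1_{\{\bar\theta=0\}})\,y$. Then $C_{\mathsf r}=2\varepsilon$, and the normalized derivative error along $\theta-\bar\theta$ is at most $2\varepsilon/M$.

With $\theta^{(0)}=0$, $M_{(k)}=1$ and $T=2$, one finds $\theta^{(1)}=(1,\varepsilon)$, $g_-(\theta^{(1)})=1$ and $\Delta_2=16\varepsilon$. If $C_{\mathsf{gr}}$ controlled only the direction $\theta-\bar\theta$, then (4) would give $1/2\le\sqrt{8\varepsilon}+2\varepsilon$. This is false for small $\varepsilon$, and squaring the error only makes the right side smaller.

## 5 Conclusion

Once each sampled surrogate is raised by a constant, MISSO becomes MISO with majorants that are slightly loose at their anchors. Under H1–H3, each refresh costs only the looseness of the new majorant. Summing these costs gives the non-asymptotic bounds and, when their expectations are summable, the almost sure result.

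## A Proofs

### A.1 Proof of Theorem 1

Attach two *margins* $\delta,\eta$ to each batch. They are the two suprema in H3, each increased by the slack in its inequality at the given $(i,\bar\theta,M)$. The margins therefore bound the sampling errors, and their means given the past are exactly $C_{\mathsf r}/\sqrt M$ and $C_{\mathsf{gr}}/\sqrt M$.

Let $\delta_i^k,\eta_i^k$ be the margins of $\widetilde{\mathcal A}_i^k$. Dropping the subscript $i$ denotes the average over $i\in[n]$. If the variables $x_i^k\ge0$ are determined before $i_k$ is drawn, then $\mathbb E\,x_{i_k}^k=\mathbb E\,x^k$.

**Step 1: descent.** Raise each stored surrogate by its margin:

$$U_i^k:=\widetilde{\mathcal A}_i^k+\delta_i^k,\qquad\text{so that}\qquad\mathcal L_i\le\widehat{\mathcal A}_i^k\le U_i^k\le\widehat{\mathcal A}_i^k+2\delta_i^k\quad\text{on }\Theta.$$

Put $u_k:=U^k(\theta^{(k)})$ and $G_i^k:=U_i^k(\theta^{(k)})-\mathcal L_i(\theta^{(k)})\ge0$. Since $\widehat e^{(k)}(\theta^{(k)})\le G^k$, H2 gives

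$$\|\nabla\widehat e^{(k)}(\theta^{(k)})\|^2\le2L\,G^k.\tag{6}$$

The functions $U^{k+1}$ and $\widetilde{\mathcal L}^{(k+1)}$ differ by a constant, so $\theta^{(k+1)}$ minimizes $U^{k+1}$. Only entry $i_k$ changes at iteration $k$, and its new exact surrogate is tight at $\theta^{(k)}$. Therefore

$$n(u_{k+1}-u_k)\le U_{i_k}^{k+1}(\theta^{(k)})-U_{i_k}^k(\theta^{(k)})\le2\delta_{i_k}^{k+1}-G_{i_k}^k.\tag{7}$$

We have $u_k\ge\inf_\Theta\mathcal L$ and $u_0\le\mathcal L(\theta^{(0)})+2\delta^0$, so (7) shows that every $u_k$ is integrable. Taking expectations and summing gives

$$\sum_{k<T}\mathbb E\,G^k\le n\,\mathbb E[u_0-u_T]+2C_{\mathsf r}\overline M_T.\tag{8}$$

**Step 2: the margins.** Let $(x,C)$ be $(\delta,C_{\mathsf r})$ or $(\eta,C_{\mathsf{gr}})$. Taking expectations in $n(x^{k+1}-x^k)=x_{i_k}^{k+1}-x_{i_k}^k$ gives

$$n\,\mathbb E[x^{k+1}-x^k]=Cm_k-\mathbb E\,x^k,\qquad\mathbb E\,x^0=Cm_0 .$$

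Thus $\mathbb E\,x^{k+1}$ is a convex combination of $\mathbb E\,x^k$ and $Cm_k$, and so $\mathbb E\,x^T\ge C\min_{k<T}m_k$. This is the first inequality below, and summing the identity gives the second:

$$n\,\mathbb E[x^0-x^T]\le C\rho_T,\qquad\sum_{k<T}\mathbb E\,x^k\le C(\overline M_T+\rho_T).\tag{9}$$

Since $u_k=\widetilde{\mathcal L}^{(k)}(\theta^{(k)})+\delta^k$, inequalities (8) and (9) give $2L\sum_{k<T}\mathbb E\,G^k\le\Delta_T$. With (6), this proves (3). Inserting instead $\mathbb E\,u_0\le\mathcal L(\theta^{(0)})+2C_{\mathsf r}m_0$ and $u_T\ge\inf_\Theta\mathcal L$ into (8) proves (3) with the constant (5).

**Step 3: stationarity.** Suppose that $\theta^{(k)}$ minimizes $\widetilde{\mathcal L}^{(k)}$, as it does for every $k\ge1$. Write

$$\widetilde{\mathcal L}^{(k)}=\mathcal L+\widehat e^{(k)}+\frac1n\sum_i\big(\widetilde{\mathcal A}_i^k-\widehat{\mathcal A}_i^k\big).$$

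For every $d\in\Theta-\theta^{(k)}$, convexity of $\Theta$ and the definition of $\eta^k$ give

$$0\le(\widetilde{\mathcal L}^{(k)})'(\theta^{(k)},d)\le\mathcal L'(\theta^{(k)},d)+\big(\|\nabla\widehat e^{(k)}(\theta^{(k)})\|+\eta^k\big)\|d\|.$$

Hence

$$g_-(\theta^{(k)})\le\|\nabla\widehat e^{(k)}(\theta^{(k)})\|+\eta^k.\tag{10}$$

Take expectations at $k=K$. Bound the first term by Jensen's inequality and (3), and the second by (9). This proves (4) with either constant. If $\theta^{(0)}$ minimizes $\widetilde{\mathcal L}^{(0)}$, then (10) also holds at $k=0$ and the indicator is unnecessary. ∎

### A.2 Proof of Theorem 2

Since $\sum_km_k<\infty$, inequalities (8) and (9) and the identity $\mathbb E\,\delta_{i_k}^{k+1}=C_{\mathsf r}m_k$ show that

$$\sum_{k\ge0}\big(G^k+\eta^k+\delta_{i_k}^{k+1}\big)$$

has finite expectation. It is therefore finite almost surely. Fix an outcome where it is finite. Then $G^k\to0$ and $\eta^k\to0$, so $g_-(\theta^{(k)})\to0$ by (6) and (10).

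By (7), the sequence $u_k-\frac2n\sum_{j<k}\delta_{i_j}^{j+1}$ is nonincreasing. It is also bounded below, so it converges. Hence $u_k$ converges to a finite limit, and so does $\mathcal L(\theta^{(k)})=u_k-G^k$. ∎
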